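# Forecasting with Many Unstable Predictors: Consistency and Rates under Stationary Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrasco and Rossi (2016) conjectured that large datasets protect forecasts against instabilities in the predictive content of individual series. We study this question with $N$ predictors, $r$ strong factors with bounded densities and sub-Gaussian tails, and a stable equation for the target. The loadings are covariance stationary, weakly dependent and independent of the factors. They may have mean zero and change by a non-vanishing amount every period.

We construct one forecasting rule that requires no knowledge of the model. Its excess mean squared error, averaged over $T$ dates, vanishes whenever the first $r$ autocovariance matrices of the loadings are nonsingular. If the first $600r$ are nonsingular, the error is $O(N^{-1}+T^{-1}\log^2T)$, unless the autocovariances have a continuous symmetry that moves the coefficient of the target. In that case it is $O(N^{-1/2}+T^{-1}\log^2T)$. In Gaussian models with short-memory loadings, both orders in $N$ are optimal, and $r$ lags cannot be replaced by $r-1$. We also give an example in which Ridge, Landweber Fridman, principal components and Partial Least Squares are inconsistent for every nonrandom window, however they are tuned on that window.

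**Keywords:** Forecasting, instabilities, factor models, time-varying loadings, large datasets, lower bounds.

**J.E.L. Codes:** C22, C38, C53.

## 1 Introduction

This paper asks whether a large cross-section can make up for the fact that no individual predictor is reliable for long. Carrasco and Rossi (2016) derive rates of convergence for regularized forecasts in stable models. They then find that several of these forecasts perform steadily on U.S. data, and conjecture that using many predictors guards against instabilities. Their theory does not cover this conjecture.

We let all the loadings of their factor model move over time. The movements need not be small, slow or infrequent, and there need be no stable component around which they occur. The forecasting problem depends on the autocovariance matrices $\Gamma_1,\Gamma_2,\dots$ of the loadings. Under the regularity conditions of Section 3, we find three regimes.

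1. **Instability costs nothing in terms of the rate in $N$.** This happens when the first $600r$ autocovariances are nonsingular and no continuous symmetry of them moves the coefficient of the target. The cross-section contributes $1/N$ to the error, as in a stable model. The symmetry condition always holds with one factor, and it holds generically with several.
2. **Instability is diversified at a slower rate.** If such a symmetry is present, the contribution is $1/\sqrt N$. The standard specification with independent, equally persistent AR(1) loadings on two or more factors falls in this regime.
3. **Instability cannot be diversified.** Nonsingularity of the first $r$ autocovariances suffices for consistency. If only the first $q<r$ are nonsingular and the others vanish, no forecast of a nonzero signal is consistent in the Gaussian model.

The upper bounds are attained, on average over the forecast period, by a single data-driven rule (Proposition 4). The matching lower bounds hold in each Gaussian model with short memory, even for a forecaster who knows all its parameters (Proposition 3). The rule works although the predictors alone generally cannot identify the factors up to a fixed rotation. The usual regularized regressions need not share this protection (Proposition 5).

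Earlier work on unstable loadings has followed two routes. The first gives conditions under which ordinary principal components remain consistent. Stock and Watson (2002) allow a small drift, and Bates, Plagborg-Møller, Stock and Watson (2013) establish consistency under considerably larger instabilities. Mikkelsen, Hillebrand and Urga (2019) consider stationary loadings. These are the closest papers to ours, but they rely on a fixed loading matrix of full rank, which we do not assume.

The second route estimates the model locally, assuming that the loadings vary smoothly with time or with an observed state (Motta, Hafner and von Sachs, 2011; Su and Wang, 2017; Pelger and Xiong, 2022). Massacci and Kapetanios (2021) and Djogbenou (2026) study forecasting after breaks and the choice of the window. Local methods need a growing number of observations with nearly equal loadings, and our model need not provide them.

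Our proofs borrow several ideas. Singer and Cucuringu (2010) treat the recovery of vectors from their inner products as a rigidity problem, and we align estimates by Procrustes rotations (Schönemann, 1966). The slow rotation in the lower bound adapts the spin-wave idea behind the theorem of Mermin and Wagner (1966). The combination step uses exponential weights with the adaptive clipping of Gerchinovitz (2013).

Section 2 describes the model and the method. Section 3 gives rates and lower bounds, and Section 4 makes the method data-driven. Section 5 examines the usual regularized regressions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and Estimation Method

For $i=1,\dots,N$ and $t=1,2,\dots$, let

$$y_t=\theta'F_t+v_t,\qquad x_{it}=\lambda_{it}'F_t+\xi_{it},\qquad F_t\in\mathbb R^r .$$

A forecast $\hat y_t$ may use $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. Its risk is $\mathcal R_t=E(\hat y_t-\theta'F_t)^2$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_n$ for the $L^n$ norm.

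Let $z_{it}=(\lambda_{it}',\xi_{it})'$ and $Z_{ts}=N^{-1}\sum_i z_{it}z_{is}'$. Stationarity means that

$$EZ_{ts}=\begin{pmatrix}\Gamma_{t-s}&0\\0&\gamma_{t-s}\end{pmatrix},\qquad \Gamma_0=I_r,\tag{1}$$

where $\Gamma$ and $\gamma$ do not depend on $N$. The condition $\Gamma_0=I_r$ normalizes the strong factors. We have $\Gamma_{-h}=\Gamma_h'$, but $\Gamma_h$ need not be symmetric.

The method uses the inner products $G_{ts}=x_t'x_s/N$. Their population counterparts are

$$g_{ts}(F)=F_t'\Gamma_{t-s}F_s+\gamma_{t-s}.$$

### 2.1 Symmetries of the Instability

A *symmetry* is a sequence $(A_t)_{t\in\mathbb Z}$ of orthogonal matrices such that

$$A_t\Gamma_{t-s}=\Gamma_{t-s}A_s\quad\text{for all }t,s.\tag{2}$$

Replacing $F_t$ by $A_tF_t$ then leaves $g$ unchanged.

Suppose that $\Gamma_1$ is nonsingular, with polar decomposition $\Gamma_1=U(\Gamma_1'\Gamma_1)^{1/2}$. The relations at lags $\pm1$ show that every solution of (2), orthogonal or not, commutes with $\Gamma_1'\Gamma_1$. Hence $A_{t+1}=\Gamma_1A_t\Gamma_1^{-1}=UA_tU'$.

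Symmetries are therefore indexed by $A_0$, which ranges over a closed subgroup $\mathcal G$ of the orthogonal group $O(r)$. A shifted symmetry is a symmetry, so $U\mathcal GU'=\mathcal G$. For $A\in\mathcal G$, write

$$(A\cdot F)_t=U^tAU^{-t}F_t .$$

Let $\mathfrak g$ be the Lie algebra of $\mathcal G$, and define

$$V=\{\vartheta\in\mathbb R^r: a\vartheta=0\text{ for all }a\in\mathfrak g\}.$$

This is the space of coefficients that no continuous family of symmetries moves. Both $U$ and $\mathcal G$ preserve $V$.

If $r=1$, or if $\Gamma_1'\Gamma_1$ has distinct eigenvalues, then $\mathcal G$ is finite and $V=\mathbb R^r$. If $r\ge2$ and every $\Gamma_h$ is a multiple of the identity, then $\mathcal G=O(r)$ and $V=\{0\}$.

### 2.2 Chain-Linked Forecasts

The inputs are:

- the number $r$, the group $\mathcal G$ and a space $W\in\{\mathbb R^r,V\}$;
- a bound $K$ and two window lengths $w$ and $R$;
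- working values $\tilde\Gamma_h,\tilde\gamma_h$ for $0\le h<w$, with $\tilde\Gamma_0=I$.

Section 4 removes the need to know any of them. Let $\tilde g$ and $\tilde U$ be the working versions of $g$ and $U$, and let $J_u=\{u-w+1,\dots,u\}$. The forecast of $y_t$, for $T<t\le2T$, is computed in three steps.

**1) Local factors.** For $u=t-R,\dots,t$, let $(f^u_s)_{s\in J_u}$ minimize $\sum_{s,s'\in J_u}(G_{ss'}-\tilde g_{ss'}(f))^2$. Set $p^u_s=\tilde U^{-s}f^u_s$.

**2) Linking.** For $u<t$, let $Q_u\in\mathcal G$ minimize $\sum_{s\in J_u\cap J_{u+1}}|p_s^{u+1}-Qp^u_s|^2$. Set
$$P_u=Q_{t-1}\cdots Q_u,\qquad P_t=I,\qquad \hat p_u=P_up^u_u .$$

**3) Regression.** Let $(\hat A,\hat\vartheta)$ minimize $\sum_{u=t-R}^{t-1}(y_u-\vartheta'\tilde U^uA\hat p_u)^2$ over $A\in\mathcal G$ and $\vartheta\in W$ with $|\vartheta|\le K$. The forecast is $\hat y_t=\hat\vartheta'\tilde U^t\hat A\hat p_t$.

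Ties are broken measurably, and the forecast is zero if $R+w>T$. The length $w$ stays fixed as the sample grows, so the precision of Step 1 comes entirely from the cross-section.

## 3 Rate of Convergence

### 3.1 Upper Bounds

**Assumption 1.** (i) $F_t$ and $v_t$ are sub-Gaussian, uniformly in $t$, and $E(v_t\mid F_s,x_s,\ s\le t;\ v_s,\ s<t)=0$. (ii) For each $n$, the factors at any $n$ distinct dates have a joint density bounded by a constant $K_n$.

**Assumption 2.** The array $(z_{it})$ is independent of the factors and satisfies (1). For each $h\ge0$ and $n\ge2$ there is a constant $K_{h,n}$ such that, for every finitely supported real sequence $(c_t)$,

$$\Big\|\sum_tc_t(Z_{t+h,t}-EZ_{t+h,t})\Big\|_n\le K_{h,n}\Big(N^{-1}\sum_tc_t^2\Big)^{1/2}.$$

**Assumption 3($q$).** $\Gamma_1,\dots,\Gamma_q$ are nonsingular.

The bounds in these assumptions, and the constants $C,c>0$ below, do not depend on $N$ or $T$. They may depend on the other features of the model.

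*Remarks.*

1. The factors may be serially dependent and nonstationary. The idiosyncratic errors may be serially correlated.
2. Assumption 2 holds if the processes $(z_{it})_t$ are independent across $i$, have bounded moments of all orders, and are strongly mixing at a common geometric rate. This follows from Rosenthal's inequality for mixing sequences (Doukhan, 1994) and the Marcinkiewicz–Zygmund inequality across $i$.
3. Assumption 3 holds for all $q$ if the loadings follow a centered VAR(1) with a nonsingular coefficient matrix. It also holds for all $q$ if each predictor redraws its loadings from their stationary law with a constant probability, smaller than one, each period.

The first result describes what the inner products reveal. Here $g(F)$ collects all $g_{ts}(F)$ on a window of $n$ consecutive dates.

**Proposition 1.** *Under Assumption 3($r$), there is $n_0$ such that, for every $n\ge n_0$ and almost every $F\in\mathbb R^{nr}$,*
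$$g(\tilde F)=g(F)\iff \tilde F=A\cdot F\text{ for some }A\in\mathcal G .$$

This result takes $\Gamma$ as given, and $\Gamma$ itself is generally not identified. For example, let $\Gamma_h=\rho^{|h|}I$ and let $O$ be orthogonal. Replacing $(\lambda_{it},F_t)$ by $(O^t\lambda_{it},O^tF_t)$ leaves every $x_{it}$ unchanged and produces the autocovariances $\rho^{|h|}O^h$. Section 4 uses the target to deal with this ambiguity.

**Proposition 2.** *Let Assumptions 1, 2 and 3($q$) hold. Use the true $r$ and $\mathcal G$, a fixed $K\ge|\theta|$, and working values whose entries are within $T^{-3}$ of the true ones. There are constants $w,R_0,C$ such that the following hold, uniformly in $T<t\le2T$.*

*(a) If $q\ge r$, $W=\mathbb R^r$ and $R\ge R_0$ is fixed, then $\limsup_{N,T\to\infty}\mathcal R_t\le C/R$.*

*(b) If $q\ge600r$, $W=\mathbb R^r$ and $R=\lceil\min(\sqrt N,T)/2\rceil$, then $\mathcal R_t\le C(N^{-1/2}+T^{-1})$.*

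*(c) If $q\ge600r$, $\theta\in V$, $W=V$ and $R=\lceil\min(N,T)/2\rceil$, then $\mathcal R_t\le C(N^{-1}+T^{-1})$.*

*Remarks.*

1. Each link has an error of order $N^{-1/2}$. Along a continuous symmetry these errors accumulate like a random walk and contribute $R/N$ to the risk, while the regression contributes $1/R$. This explains (b). In (c), small linking errors do not affect the target.
2. The number 600 is a crude constant from the moment bounds.

### 3.2 Lower Bounds

In the *Gaussian model*, $F_t$, $v_t$ and $\xi_{it}$ are independent standard normal variables or vectors. Independently of them, the loadings of the $N$ predictors are independent centered Gaussian processes with autocovariances $\Gamma$. If $\sum_h|\Gamma_h|^2<\infty$, this model satisfies Assumptions 1 and 2, by the variance formula and the equivalence of moments for Gaussian quadratic forms.

**Proposition 3.** *In the Gaussian model with $\theta\ne0$, the following hold for all $N$, all $t>r$ and every forecast, including forecasts that depend on $\theta$ and $\Gamma$.*

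*(a) $\mathcal R_t\ge|\theta|^2/(N+1)$.*

*(b) If $\Gamma_1$ is nonsingular, $\sum_hh^2|\Gamma_h|^2<\infty$ and $\theta\notin V$, then $\mathcal R_t\ge cN^{-1/2}$.*

*(c) If Assumption 3($q$) holds for some $q<r$ and $\Gamma_h=0$ for all $h>q$, then $\mathcal R_t\ge c$.*

These bounds concern each given model, with no supremum over parameters. They also do not depend on $t$, so a longer history cannot remove them.

## 4 Data-driven Choice of the Inputs

A compact Lie group has countably many conjugacy classes of closed subgroups (Palais, 1960). For each $r$, fix one representative of each class in $O(r)$. Enumerate as $j=1,2,\dots$ the resulting choices of $(r,\mathcal G,W,K,w)$, with $K$ a positive integer.

A *candidate* consists of a label $j\le T$, a length $R\le T$, and working values whose entries are multiples of $T^{-3}$ in $[-K,K]$. Give label $j$ a probability proportional to $2^{-j}$, shared equally among its candidates. Denote the probability of candidate $k$ by $\pi_k$ and its forecast by $\hat y_t^k$.

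Let $M_t=\max(1,|y_1|,\dots,|y_{t-1}|)$, and let $[\cdot]_t$ denote truncation to $[-M_t,M_t]$. For $T<t\le 2T$, the combined forecast is

$$\hat y_t=\frac{\sum_k\pi_ke^{-\eta_t\ell_{k,t-1}}[\hat y^k_t]_t}{\sum_k\pi_ke^{-\eta_t\ell_{k,t-1}}},\qquad \eta_t=\frac1{8M_t^2},\qquad \ell_{k,t}=\sum_{s=T+1}^t([y_s]_s-[\hat y^k_s]_s)^2.\tag{3}$$

It depends only on the data and on $T$. Let $\bar{\mathcal R}=T^{-1}\sum_{t=T+1}^{2T}\mathcal R_t$ be its average risk.

**Proposition 4.** *Let Assumptions 1 and 2 hold.*

*(a) Under Assumption 3($r$), $\bar{\mathcal R}\to0$ as $N,T\to\infty$ at any relative rate.*

*(b) Under Assumption 3($600r$), for all $N$ and all $T\ge2$,*

$$\bar{\mathcal R}\le C\,\frac{\log^2T}{T}+\begin{cases}C/N&\text{if }\theta\in V,\\ C/\sqrt N&\text{if }\theta\notin V.\end{cases}$$

*Summary of the results.* Consider a Gaussian model with $\theta\neq0$, $\sum_hh^2|\Gamma_h|^2<\infty$ and Assumption 3($600r$). By Propositions 3 and 4, rule (3) has the best possible order in $N$, without knowing which regime applies. Proposition 3(c) also shows that the number $r$ in Proposition 4(a) cannot be lowered. We do not claim that the logarithms are necessary, or that the constants are uniform in $\Gamma$.

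## 5 Do the Usual Regularized Regressions Guard Against Instabilities?

Consider a forecast $x_t'\hat\delta$, where $\hat\delta$ is a function of the last $R$ observations $(X,y)$ before date $t$ and satisfies

$$|y-X\hat\delta|\le|y|.\tag{4}$$

Ridge, Landweber Fridman, principal components, Partial Least Squares and Lasso satisfy (4) for any tuning parameter chosen from $(X,y)$. So do their convex combinations.

**Proposition 5.** *Let $r=1$.*

*(a) Let $N\ge3$, $\lambda_{it}=\sqrt2\cos(t+2\pi i/N)$ and $\xi_{it}=0$, and let $F_t,v_t$ be independent standard normal variables. There is an absolute constant $c>0$ such that, for every nonrandom $R<t$, every rule satisfying (4) has $\max_{\theta\in\{1,2\}}\mathcal R_t\ge c$.*

*(b) In the Gaussian model with $\Gamma_h=\rho^{|h|}$, $0<\rho<1$, Ridge with any fixed window and any nonrandom penalty has $\liminf_{N\to\infty}\mathcal R_t\ge(1-\rho)^2\theta^2$.*

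Both examples satisfy Assumptions 1–3 for every $q$, with $V=\mathbb R$. In both, rule (3) therefore has average risk $O(N^{-1}+T^{-1}\log^2T)$.

## 6 Conclusions

Under our assumptions, a large dataset can protect a forecast against large and recurrent changes in the loadings, provided that the loadings have a memory of at least $r$ periods. With longer memory, the protection generically costs nothing in terms of the rate in $N$. Continuous symmetries reduce the rate to $1/\sqrt N$. Regressions with constant coefficients can miss this protection altogether.

Rule (3) shows what is attainable, but it searches over a large grid and is not meant for direct use. Practical versions, the exact rates for $r\le q<600r$, and instabilities in $\theta$ remain open.

## Appendix: Proofs

We use standard facts on semialgebraic sets (Bochnak, Coste and Roy, 1998). Sets defined by polynomial inequalities and quantifiers are semialgebraic, and those of positive measure have interior points. A point can be selected semialgebraically from each nonempty member of a semialgebraic family. Semialgebraic maps on open sets are smooth on a dense open subset.

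### A.1 Proof of Proposition 1

**Lemma A1.** *Let $\phi$ be a smooth map into $\mathbb R^d$, defined on an open set whose variables are divided into $d+1$ ordered blocks. Then some block can vary over an open set while $\phi$ stays constant, with the earlier blocks fixed and the later blocks adjusted smoothly.*

*Proof.* Let $\varrho_j$ be the rank of the derivative with respect to blocks $j,\dots,d+1$, and let $\varrho_{d+2}=0$. Shrink the domain so that these ranks are constant. Since $d\ge\varrho_1\ge\dots\ge\varrho_{d+2}$, some $j$ has $\varrho_j=\varrho_{j+1}$.

Fix the blocks before $j$. By the constant rank theorem, $\phi$ locally takes values in a manifold of dimension $\varrho_j$, and it is a submersion onto this manifold as a function of the blocks after $j$. The implicit function theorem gives the claim. ∎

*Step 1: finitely many relations suffice.* Let $\mathcal W_n$ be the linear space of matrices $A_1$ for which $A_t=\Gamma_1^{t-1}A_1\Gamma_1^{1-t}$ satisfies (2) for $1\le s,t\le n$. These spaces decrease, so they all equal $\mathcal W_\ell$ from some $\ell>r$ onward.

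Conjugation by $\Gamma_1$ maps $\mathcal W_{\ell+1}$ injectively into $\mathcal W_\ell$, and is thus a bijection of $\mathcal W_\ell$. Hence a solution of (2) on $\ell$ consecutive dates extends to $\mathbb Z$. Because $A_{t+1}=UA_tU'$, an orthogonal solution extends to a symmetry.

Set $n_1=r+(r^2+1)\ell$ and $n_0=(r^2+1)n_1$.

*Step 2: a nondegenerate stretch.* Call $F$ *regular* if $\Gamma_{h_1}F_{s+1},\dots,\Gamma_{h_r}F_{s+r}$ are linearly independent for all $s$ and all lags with $1\le|h_j|\le r$. Regular paths form an open set of full measure.

At a regular path, the derivative of $g$ has rank at least $(n-r)r$. Indeed, the entries $g_{t,t-h}$, with $t>r$ and $1\le h\le r$, have a block triangular and invertible derivative with respect to $(F_t)_{t>r}$.

Suppose that the proposition fails. Then there is a smooth semialgebraic map $F\mapsto\tilde F$ on an open set of regular paths, with $g(\tilde F)=g(F)$ and $\tilde F\notin\mathcal G\cdot F$. By the chain rule, its rank is at least $nr-r^2$. Shrink its domain so that each

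$$d_t=\det[\Gamma_1\tilde F_{t-1},\dots,\Gamma_r\tilde F_{t-r}]$$

is either identically zero or nowhere zero.

Take $r^2+1$ disjoint stretches of $n_1$ consecutive dates. Suppose that each contains a date $t$, after its first $r$ dates, with $d_t\equiv0$. The image of the map then satisfies $r^2+1$ nontrivial polynomial equations in disjoint variables, so its dimension is at most $nr-r^2-1$. This contradicts the rank bound. Hence some stretch has no such date.

After the first $r$ dates of this stretch, the equations at lags $1,\dots,r$ give $\tilde F_t=A_tF_t$, where $A_t$ is defined by

$$A_t'\Gamma_h\tilde F_{t-h}=\Gamma_hF_{t-h},\qquad h=1,\dots,r.\tag{5}$$

By induction, $A_t$ is a function of the earlier $F_s$ and of the $r^2$ coordinates of $\tilde F$ on the first $r$ dates of the stretch.

Fix $F$ on these first $r$ dates and outside the stretch, and apply Lemma A1 to those $r^2$ coordinates. We obtain a run of $\ell$ dates on which $F$ varies over a product of balls, while $A_t$ depends only on the $F_s$ in the run with $s<t$. In particular, the first $A_t$ of the run is constant.

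*Step 3: the $A_t$ form a symmetry.* The equation at lag zero gives $|A_tF_t|=|F_t|$ for all $F_t$ in a ball. Thus $A_t$ is orthogonal, and (5) becomes

$$\Gamma_h\tilde F_{t-h}=A_t\Gamma_hF_{t-h},\qquad h=1,\dots,r.\tag{6}$$

Let $t$ and $t+1$ be in the run, and put $\bar A=\Gamma_1A_t\Gamma_1^{-1}$, which does not depend on $F_t$. At date $t+1$ and lag one, (6) reads $\bar A\Gamma_1F_t=A_{t+1}\Gamma_1F_t$. Taking norms and varying $F_t$ shows that $\bar A$ is orthogonal.

For $2\le h\le r$, take the inner product of this relation with (6) at date $t+1$ and lag $h$:

$$(\bar A\Gamma_1F_t)'\Gamma_h\tilde F_{t+1-h}=(\Gamma_1F_t)'\Gamma_hF_{t+1-h}.$$

Since $\tilde F_{t+1-h}$ does not depend on $F_t$, varying $F_t$ gives $\Gamma_h\tilde F_{t+1-h}=\bar A\Gamma_hF_{t+1-h}$. So $\bar A$ and $A_{t+1}$ agree on the basis $(\Gamma_hF_{t+1-h})_{1\le h\le r}$, and $A_{t+1}=\Gamma_1A_t\Gamma_1^{-1}$.

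All the $A_t$ in the run are therefore constant. For $s\ne t$ in the run, $F_t'(A_t'\Gamma_{t-s}A_s-\Gamma_{t-s})F_s$ vanishes on an open set, which gives (2). By Step 1, these matrices come from some $A\in\mathcal G$.

The path $A^{-1}\cdot\tilde F$ has the same $g$ as $F$ and equals $F$ on at least $r$ consecutive dates. By regularity, the equations at lags $\pm1,\dots,\pm r$ extend this equality, one date at a time, to the whole window. This contradicts $\tilde F\notin\mathcal G\cdot F$. The converse implication follows from (2). ∎

### A.2 Moment Bounds

Say that a nonnegative function $\phi$ of finitely many factor vectors has *index* $a>0$ if

$$\operatorname{vol}\{F:|F|\le b,\ \phi(F)>u\}\le Cb^Cu^{-a}\qquad\text{for all }b,u\ge1.$$

**Lemma A2.** *(i) Under Assumption 1, a function of index $a$ has bounded moments of every order below $a$, uniformly in the dates.*

*(ii) Let $k$ functions have index $a$. Their maximum has index $a$. If they involve disjoint dates, their minimum has index $ka$ and their product has every index below $a$.*

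*(iii) A semialgebraic function that is finite almost everywhere has a positive index.*

*(iv) For nonsingular matrices $N_1,\dots,N_r$, the function $1/\sigma_{\min}[N_1F_1,\dots,N_rF_r]$ has index one, uniformly when the $N_j$ are orthogonal.*

*Proof.* (i) For small $\epsilon>0$, we have $P(\phi>u)\le P(|F|>u^\epsilon)+Cu^{C\epsilon-a}$. The first term decays faster than any power of $u$.

(ii) Use the union bound and Fubini's theorem. For the product, note that $\int_{|F|\le b}\phi^{a'}\le Cb^C$ for $a'<a$, and apply Markov's inequality.

(iii) The graph lies in the zero set of a nonzero polynomial. Let $\psi(F)$ be its leading coefficient as a polynomial in $\phi$. Cauchy's bound on roots gives $\phi\le1+Cb^C/|\psi|$ on $\{|F|\le b\}$. For a nonzero polynomial of degree at most $k$, $\operatorname{vol}\{|F|\le b,|\psi|\le\epsilon\}\le Cb^C\epsilon^{1/k}$ (Carbery and Wright, 2001).

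(iv) Change variables so that $N_j=I$. If $\sigma_{\min}<1/u$, some column is within $\sqrt r/u$ of the span of the others. Integrate over that column first. ∎

On a window of $n$ dates, let $L_n(F)$ be the smallest $L\in[1,\infty]$ such that

$$\operatorname{dist}(\tilde F,\mathcal G\cdot F)\le L\,|g(\tilde F)-g(F)|\quad\text{for all }\tilde F,\tag{7}$$

with $L_n(F)=\infty$ if no finite $L$ works. This function is semialgebraic. It is the same for all windows, because the set of symmetries is invariant under shifts.

**Lemma A3.** *Under Assumption 3($r$), $L_n$ has a positive index for $n\ge n_0$. Under Assumptions 1 and 3($600r$), there is $w\ge600r$ with $\|L_w\|_{100}\le C$.*

*Proof.* Take $F$ at which Proposition 1 applies and the derivative $Dg$ has maximal rank. Almost every $F$ qualifies. By the constant rank theorem, the kernel of $Dg(F)$ is the tangent space of the level set of $g$, which is the orbit $\mathcal G\cdot F$.

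Suppose that the ratio of the distance to $|g(\tilde F_j)-g(F)|$ diverges along a sequence $\tilde F_j$. The entries at lag zero show that the sequence is bounded. Hence $g(\tilde F_j)\to g(F)$, and the distance to the orbit tends to zero.

Apply symmetries so that $F$ is the point of the orbit nearest to $\tilde F_j$. Any limit point of $(\tilde F_j-F)/|\tilde F_j-F|$ is then a unit vector in the kernel of $Dg(F)$ that is orthogonal to this kernel, which is impossible. So $L_n(F)<\infty$, and Lemma A2(iii) gives an index $a>0$.

For the second claim, let $m=300r$, let $n\ge n_0$ be a multiple of $m$, and take $w=kn$ with $k\ge2$ and $ka\ge300$. Divide the window into $k$ subwindows of length $n$, and let $L_*$ be the smallest of their constants $L_n$. It has index 300.

Divide the window also into blocks $\mathcal I$ of length $m$. Let $\kappa_{\mathcal I}$ be the maximum of one and of

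$$1/\sigma_{\min}\big[\Gamma_{t-s}F_s\big]_{s\in\mathcal I}$$

over dates $t$ in the adjacent blocks. The lags involved are nonzero and smaller than $600r$ in absolute value. Each matrix contains 300 disjoint square submatrices, so $\kappa_{\mathcal I}$ has index 300.

Put $b=1+|F|$ and $\eta=|g(\tilde F)-g(F)|$. The entries at lag zero give $|\tilde F|\le C(b+\sqrt\eta)$. If $\eta>1$, the distance in (7) is thus at most $Cb\eta$.

If $\eta\le1$, apply a symmetry so that $|\tilde F-F|\le L_*\eta$ on the best subwindow. The identity

$$(\tilde F_t-F_t)'\Gamma_{t-s}F_s=g_{ts}(\tilde F)-g_{ts}(F)-\tilde F_t'\Gamma_{t-s}(\tilde F_s-F_s)$$

transfers such a bound from a block $\mathcal I$ to its neighbor, at the cost of a factor $Cb\kappa_{\mathcal I}$. Moving outward in both directions gives

$$L_w\le Cb^CL_*\prod_{\mathcal I}\kappa_{\mathcal I}.$$

By Lemma A2, both $L_*$ and the product have bounded moments of order 299. Hölder's inequality completes the proof. ∎

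Let $\mathcal S$ be the linear span of the sequences $(U^sAU^{-s}\vartheta)_{s\in\mathbb Z}$, with $A\in\mathcal G$ and $\vartheta\in\mathbb R^r$. Give it the norm $|\beta|_\infty=\sup_s|\beta_s|$.

**Lemma A4.** *Under Assumption 1, there is $R_0$ such that, on any $R\ge R_0$ consecutive dates,*
$$\mu=\inf_{\beta\in\mathcal S,\ |\beta|_\infty=1}R^{-1}\sum_s(\beta_s'F_s)^2$$
*satisfies $\|1/\mu\|_{12}\le C$.*

*Proof.* The space $\mathcal S$ has a finite dimension $d$, and the shift is an invertible isometry of it. By the Cayley–Hamilton theorem, a nonzero element cannot vanish on $d$ consecutive dates. In particular, $|\cdot|_\infty$ is equivalent to the Euclidean norm on $d$ consecutive dates.

A suitable choice of $F$ on each successive group of $d$ dates therefore reduces the dimension of the kernel of $\beta\mapsto(\beta_s'F_s)_s$, until it is zero. On $d^2$ dates this map is injective for some $F$, hence for almost every $F$. Its inverse squared smallest singular value has a positive index by Lemma A2(iii).

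Take the minimum over sufficiently many disjoint stretches, of total length $R_0$. On any $R_0$ consecutive dates we then have $\sum_s(\beta_s'F_s)^2\ge|\beta|_\infty^2/\nu$, with $\|\nu\|_{12}\le C$. For general $R$, Jensen's inequality bounds $1/\mu$ by $2R_0$ times an average of such variables $\nu$. ∎

### A.3 Proof of Proposition 2

Assumption 2 remains true when $N$ is decreased on its right-hand side. In this proof we therefore write $N$ for $\min(N,T^2)$, which changes neither the choices of $R$ nor the claimed orders.

Step 1 below shows that forecasts have bounded moments, so we may take $N$ and $T$ large. The errors in the working values, and $|\tilde U^s-U^s|$ for $|s|\le2T$, are then $O(1/N)$. For (a), take $w=n_0$. For (b) and (c), take $w$ from Lemma A3.

*Step 1: local factors.* On one window, write

$$G=g(F)+e,\qquad \varepsilon=|e|+N^{-1/2},\qquad B=1+|F|+|e|,\qquad L=L_w(F).$$

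Since $e_{ss'}=(F_s',1)(Z_{ss'}-EZ_{ss'})(F_{s'}',1)'$, all moments of $B$ and of $\sqrt N\varepsilon$ are bounded.

Compare the minimizer $f$ with $F$ and use the entries at lag zero. This gives $|f|\le CB$ and $|g(f)-G|\le CB^2\varepsilon$. Choose $A\in\mathcal G$ so that $\Delta=A\cdot f-F$ has minimal norm. Then $\Delta$ is normal to the orbit at $F$, and (7) gives

$$|\Delta|\le CB^2L\varepsilon.\tag{8}$$

Let $D$ be the restriction of $Dg(F)$ to the normal space. Applying (7) along normal directions gives $|Dx|\ge|x|/L$.

The first-order condition for $f$ implies $|Dg(f)'(g(f)-G)|\le CB^C/N$. The same bound holds at $F+\Delta$, because $\mathcal G$ acts by isometries and preserves $g$. Since $g$ is quadratic, we obtain for normal $x$

$$|\langle Dx,D\Delta-e\rangle|\le CB^C\big(|\Delta|^2+|\Delta|\varepsilon+N^{-1}\big)|x|.$$

Let $D^+=(D'D)^{-1}D'$ and take $x=\Delta-D^+e$. Then

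$$|\Delta-D^+e|\le CB^CL^4\varepsilon^2.\tag{9}$$

Multiplying each $p^u$ by an element of $\mathcal G$ transforms the minimizers in Steps 2 and 3 of the method accordingly and leaves the forecast unchanged. With $p_s=U^{-s}F_s$, we may therefore assume that

$$p^u_s=p_s+\delta^u_s,\qquad \delta^u_s=U^{-s}\Delta_s+O(B/N).\tag{10}$$

*Step 2: one link.* Now let $B,L,\varepsilon$ be the maxima over the two adjacent windows. Arrange the vectors on their overlap as $r\times(w-1)$ matrices $p,\delta^u,\delta^{u+1}$. Put

$$\kappa=\max(1,1/\sigma_{\min}(p)),\qquad \varepsilon_1=|\delta^u|+|\delta^{u+1}|.$$

By Lemma A2, $\kappa$ has a positive index, and $\|\kappa\|_{100}\le C$ in cases (b) and (c).

Since $Q=I$ is feasible, the minimized residual has norm at most $\varepsilon_1$. Hence $|(Q_u-I)p|\le2\varepsilon_1$, and

$$|Q_u-I|\le2\kappa\varepsilon_1.\tag{11}$$

Let $E_u\in\mathfrak g$ minimize $|\delta^{u+1}-\delta^u-Ep|$. It is linear in the $\delta$'s, and $|E_u|\le\kappa\varepsilon_1$.

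If $\kappa\varepsilon_1$ is below a small constant, then $Q_u=\exp(a)$ with $a\in\mathfrak g$ and $|a|\le C\kappa\varepsilon_1$. The first-order condition is

$$\big\langle p+\delta^{u+1}-Q_u(p+\delta^u),\ bQ_u(p+\delta^u)\big\rangle=0\qquad\text{for all }b\in\mathfrak g .$$

Expanding it gives $|\langle(E_u-a)p,bp\rangle|\le CB^2\kappa^2\varepsilon_1^2|b|$. With $b=E_u-a$, we find

$$|Q_u-I-E_u|\le CB^2\kappa^4\varepsilon_1^2 .$$

By (11), this bound also holds when $\kappa\varepsilon_1$ is not small.

Substituting (8)–(10), we can write $Q_u=I+\mathcal E_u+H_u$. Here $\mathcal E_u$ is linear in the entries of $Z-EZ$ on the two windows. Its coefficients depend only on $F$ and are bounded by $C(1+|F|)^2\kappa L$. The remainder satisfies $|H_u|\le CB^C\max(\kappa,L)^6\varepsilon^2$.

In cases (b) and (c), Hölder's inequality and Lemma A3 give

$$\|Q_u-I\|_{20}+\|\delta^u\|_{20}\le CN^{-1/2},\qquad \|H_u\|_{10}\le C/N.\tag{12}$$

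Let $S_{u,k}=\sum_{j=u}^{k-1}\mathcal E_j$. Apply Assumption 2 conditionally on $F$, separately for each of the finitely many lags, entries and positions within a window. Minkowski's inequality for the sum of squared coefficients then yields

$$\|S_{u,k}\|_{20}\le C\sqrt{R/N}.\tag{13}$$

*Step 3: the chain.* We have $P_u-I=\sum_{j=u}^{t-1}P_{j+1}(Q_j-I)$. Using this identity a second time gives

$$P_u-I=S_{u,t}+\sum_{k=u+1}^{t-1}P_{k+1}(Q_k-I)S_{u,k}+\sum_{j=u}^{t-1}P_{j+1}H_j.$$

The $P_j$ are orthogonal. In case (b), where $R\le\sqrt N$, (12) and (13) imply

$$\|P_u-I\|_{10}\le C\Big(\sqrt{R/N}+\frac R{\sqrt N}\sqrt{R/N}+\frac RN\Big)\le C\sqrt{R/N}.$$

In case (c), let $\Pi_V$ be the orthogonal projection on $V$. The identity component of $\mathcal G$ contains a neighborhood of $I$ in $\mathcal G$ and fixes $V$ pointwise. By (12), each link falls outside this component with probability at most $CN^{-10}$. Since $R\le N$, we have $\Pi_VP_u=\Pi_V$ except with probability $CN^{-9}$. Hence $\|\Pi_V(P_u-I)\|_{10}\le CN^{-1/2}$.

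Define $\zeta_u=U^u\Pi_W(\hat p_u-p_u)$ and $\bar\zeta=\max_u\|\zeta_u\|_8$. Because $\hat p_u-p_u=(P_u-I)p_u+P_u\delta^u_u$,

$$\bar\zeta^2\le CR/N\ \text{ in case (b)},\qquad \bar\zeta^2\le C/N\ \text{ in case (c)}.\tag{14}$$

In case (a), $R$ is fixed, and $L$ and $\kappa$ are bounded in probability uniformly in the dates. Thus (8), (10) and (11) give $\zeta_u\to0$ in probability, uniformly. In all cases $\zeta_u$ has bounded moments of every order, since $|\hat p_u|=|f^u_u|$. It follows that $\bar\zeta\to0$ in case (a).

*Step 4: the regression.* Associate with $(A,\vartheta)$ the sequence $\beta_u=U^uA'U^{-u}\vartheta$, which belongs to $\mathcal S$. Since $U$ and $\mathcal G$ preserve $W$,

$$\vartheta'\tilde U^uA\hat p_u=\beta_u'(F_u+\zeta_u)+O(|\hat p_u|/N),$$

uniformly in $(A,\vartheta)$. The feasible pair $(I,\theta)$ corresponds to the constant sequence $\theta$.

Put $b=\hat\beta-\theta$, so that $|b|_\infty\le2K$, and let a bar denote the average over the regression window. Comparing the two values of the objective gives

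$$\overline{(b'(F+\zeta))^2}\le2\,\overline{b'(F+\zeta)(v-\theta'\zeta)}+Y_0/N,$$

where $Y_0\ge0$ has bounded moments of every order. The left side is at least $|b|_\infty^2(\mu/2-\overline{|\zeta|^2})$. Therefore

$$\mu|b|_\infty^2\le C|b|_\infty Y_1+CY_0/N,\qquad Y_1=\sup_{\beta\in\mathcal S,\,|\beta|_\infty\le1}\big|\overline{\beta'Fv}\big|+\overline{|\zeta|(|F|+|v|+|\zeta|)} .$$

Burkholder's inequality, applied to a basis of $\mathcal S$, and Hölder's inequality give $\|Y_1\|_4\le C(R^{-1/2}+\bar\zeta)$. By Lemma A4,

$$\big\||b|_\infty\big\|_3\le C(R^{-1/2}+\bar\zeta+N^{-1/2}).$$

The forecast error equals $b_t'(F_t+\zeta_t)+\theta'\zeta_t+O(|\hat p_t|/N)$. Hence

$$\mathcal R_t\le C(R^{-1}+\bar\zeta^2+N^{-1}).$$

The three claims follow from Step 3. ∎

### A.4 Proof of Proposition 3

(a) Reveal the loadings and all variables dated before $t$. With $\Lambda_t$ the $N\times r$ loading matrix, the conditional variance of $\theta'F_t$ is $\theta'(I+\Lambda_t'\Lambda_t)^{-1}\theta$. Since $E\Lambda_t'\Lambda_t=NI$, convexity of the inverse gives the bound.

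For the other parts, note that, given $F$, the $N$ predictor series are independent $\mathcal N(0,\Sigma(F))$ vectors, where

$$\Sigma(F)=[F_s'\Gamma_{s-u}F_u]_{s,u\le t}+I\succeq I.$$

(b) Fix $a\in\mathfrak g$ with $a\theta\ne0$. For a small constant $c_1$, define

$$R=\lceil\sqrt N\rceil,\qquad \alpha=\frac{c_1}{\sqrt R},\qquad \varphi_s=\alpha\Big(1-\frac{t-s}R\Big)_+,\qquad O_s=\exp(\varphi_sa_s),$$

where $a_s=U^{s-t}aU^{t-s}$. Let $\mathbb P$ be the joint law of $F$ and the data. Let $\mathbb P'$ be their joint law when the data are generated from the factors $O_sF_s$. These are again independent standard normal vectors, so

$$\mathbb P'(|\hat y_t-\theta'O_tF_t|\ge\eta)=\mathbb P(|\hat y_t-\theta'F_t|\ge\eta)\quad\text{for all }\eta.\tag{15}$$

The sequence $(a_s)$ satisfies (2), so $O_s'\Gamma_{s-u}O_u=\Gamma_{s-u}\exp((\varphi_u-\varphi_s)a_u)$. Hence

$$E|\Sigma(OF)-\Sigma(F)|^2\le C\sum_{s,u\le t}|\Gamma_{s-u}|^2(\varphi_s-\varphi_u)^2\le C\sum_hh^2|\Gamma_h|^2\sum_{s<t}(\varphi_{s+1}-\varphi_s)^2\le \frac{C\alpha^2}R.$$

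For $\Sigma_0,\Sigma_1\succeq I$, the sum of the two Kullback–Leibler divergences between the centered normal laws is

$$\tfrac12\operatorname{tr}\big[\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\big]\le\tfrac12|\Sigma_0-\Sigma_1|^2 .$$

The observations of $y$ contribute $\frac12\sum_{s<t}|(O_s'-I)\theta|^2\le C\alpha^2R$. Thus, for small $c_1$,

$$KL(\mathbb P,\mathbb P')\le C\alpha^2(N/R+R)\le1/8 .$$

By Pinsker's inequality, the total variation distance is at most $1/4$.

The variable $\theta'(O_t-I)F_t$ is normal with standard deviation at least $\alpha|a\theta|/2$. For $\eta$ a small multiple of $\alpha$, its absolute value exceeds $2\eta$ with probability at least $1/2$. On this event, $\hat y_t$ is at distance at least $\eta$ from $\theta'F_t$ or from $\theta'O_tF_t$. By (15),

$$2\,\mathbb P(|\hat y_t-\theta'F_t|\ge\eta)+\tfrac14\ge\tfrac12 .$$

Therefore $\mathcal R_t\ge\eta^2/8\ge cN^{-1/2}$.

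(c) Reveal the factors dated before $t$, and let $\mathcal M$ be the span of $\Gamma_hF_{t-h}$, $1\le h\le q$. Reveal also the projection of $F_t$ on $\mathcal M$. Reversing the sign of the component of $F_t$ orthogonal to $\mathcal M$ changes neither its law nor $\Sigma(F)$. This component therefore has conditional mean zero, and

$$\mathcal R_t\ge E\operatorname{dist}(\theta,\mathcal M)^2 .$$

The right side does not depend on $N$ or $t$. It is positive because $\mathcal M$ is spanned by fewer than $r$ independent nondegenerate normal vectors. ∎

### A.5 Proof of Proposition 4

Let $\Phi_t(\eta)=-\eta^{-1}\log\sum_k\pi_ke^{-\eta\ell_{k,t}}$. The function $x\mapsto\exp(-\eta_t([y_t]_t-x)^2)$ is concave on $[-M_t,M_t]$, so

$$([y_t]_t-\hat y_t)^2\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t).$$

By Jensen's inequality, $\Phi_t(\eta)$ is nonincreasing in $\eta$. Since $\eta_t$ is nonincreasing in $t$, the right sides sum to at most

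$$\Phi_{2T}(\eta_{2T})\le\ell_{k,2T}+8M_{2T}^2\log(1/\pi_k)$$

for every $k$. Truncation is a contraction, and

$$(y_t-\hat y_t)^2-([y_t]_t-\hat y_t)^2\le4M_{t+1}(M_{t+1}-M_t).$$

Consequently,

$$\sum_{t=T+1}^{2T}(y_t-\hat y_t)^2\le\sum_{t=T+1}^{2T}(y_t-\hat y^k_t)^2+M_{2T+1}^2\big(8\log(1/\pi_k)+4\big).$$

By Assumption 1, $EM_{2T+1}^2\le C\log T$, and the mean squared error of each forecast equals $Ev_t^2$ plus its risk. Writing $\bar{\mathcal R}^k$ for the average risk of candidate $k$, we obtain

$$\bar{\mathcal R}\le\bar{\mathcal R}^k+C\,\frac{\log T}T\big(1+\log(1/\pi_k)\big).$$

A fixed orthogonal change of coordinates for $(F_t,\lambda_{it},\theta)$ preserves the data and the assumptions, and conjugates $\mathcal G$. We may thus assume that $\mathcal G$ is one of the listed representatives.

For large $T$, each part of Proposition 2 whose assumptions hold then applies to a candidate with a fixed label. The grid has polynomial size in $T$, so this candidate has $\log(1/\pi_k)\le C\log T$. Parts (b) and (c) of Proposition 2 prove (b); bounded values of $T$ are absorbed in the constant. Part (a) gives $\limsup\bar{\mathcal R}\le C/R$ for every $R\ge R_0$, which proves (a). ∎

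### A.6 Proof of Proposition 5

(a) We have $N^{-1}\sum_i\lambda_{it}\lambda_{is}=\cos(t-s)$, which never vanishes. With $c_s=(\cos s,\sin s)'$, we can write $x_s'\hat\delta=F_sc_s'b$, where $b\in\mathbb R^2$ depends only on the window. Thus $\mathcal R_t=E(c_t'b-\theta)^2$.

Condition (4) gives

$$b'\Big(R^{-1}\sum_sF_s^2c_sc_s'\Big)b\le2b'\Big(R^{-1}\sum_sF_sy_sc_s\Big).$$

As $R\to\infty$, the two averages converge in probability to $I/2$ and to zero, uniformly in $t$, $N$ and $\theta\in\{1,2\}$. So there is an absolute $R_1$ such that $P(|b|\le1/2)\ge1/2$ for $R\ge R_1$. In that case $\mathcal R_t\ge1/8$.

For $R<R_1$, the divergence between the laws of the window under $\theta=1$ and $\theta=2$ is at most $R_1/2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-R_1/2}/2$. Applying this to the test $c_t'b>3/2$ gives $\max_\theta\mathcal R_t\ge e^{-R_1/2}/16$.

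(b) On a window $J$, the Ridge forecast is $G_{tJ}(G_{JJ}+\alpha I)^{-1}y_J$ for a rescaled penalty $\alpha\ge0$. Pass to a subsequence along which $\alpha$ converges in $[0,\infty]$. Since $G_{su}\to\rho^{|s-u|}F_sF_u+1\{s=u\}$, the forecast converges in probability to $F_tm_t$.

Here $m_t$ is the Kalman predictor of a stationary AR(1) coefficient in a regression of $y_s$ on $F_s$ with noise variance $1+\alpha$. Its conditional mean $\bar m_s=E(m_s\mid F)$ starts at zero and satisfies

$$\bar m_{s+1}=\rho\big((1-k_s)\bar m_s+k_s\theta\big),\qquad 0\le k_s\le1 .$$

Hence $|\bar m_t|\le\rho|\theta|$. Jensen's inequality and Fatou's lemma give the claim. ∎

## References

Bates, B.J., M. Plagborg-Møller, J.H. Stock and M.W. Watson (2013) "Consistent Factor Estimation in Dynamic Factor Models with Structural Instability," *Journal of Econometrics* 177, 289-304.

Bochnak, J., M. Coste and M.-F. Roy (1998) *Real Algebraic Geometry*, Springer.

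Carbery, A. and J. Wright (2001) "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$," *Mathematical Research Letters* 8, 233-248.

Carrasco, M. and B. Rossi (2016) "In-sample Inference and Forecasting in Misspecified Factor Models," *Journal of Business and Economic Statistics* 34, 313-338.

Djogbenou, A.A. (2026) "Rolling Window Selection in FAR Models with Structural Instabilities," arXiv:2610.12025.

Doukhan, P. (1994) *Mixing: Properties and Examples*, Springer.

Gerchinovitz, S. (2013) "Sparsity Regret Bounds for Individual Sequences in Online Linear Regression," *Journal of Machine Learning Research* 14, 729-769.

Massacci, D. and G. Kapetanios (2021) "Forecasting in Factor Augmented Regressions under Structural Change," Working Paper 2021/8, King's Business School.

Mermin, N.D. and H. Wagner (1966) "Absence of Ferromagnetism or Antiferromagnetism in One- or Two-Dimensional Isotropic Heisenberg Models," *Physical Review Letters* 17, 1133-1136.

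Mikkelsen, J.G., E. Hillebrand and G. Urga (2019) "Consistent Estimation of Time-Varying Loadings in High-Dimensional Factor Models," *Journal of Econometrics* 208, 535-562.

Motta, G., C.M. Hafner and R. von Sachs (2011) "Locally Stationary Factor Models: Identification and Nonparametric Estimation," *Econometric Theory* 27, 1279-1319.

Palais, R.S. (1960) *The Classification of G-Spaces*, Memoirs of the American Mathematical Society 36.

Pelger, M. and R. Xiong (2022) "State-Varying Factor Models of Large Dimensions," *Journal of Business and Economic Statistics* 40, 1315-1333.

Schönemann, P.H. (1966) "A Generalized Solution of the Orthogonal Procrustes Problem," *Psychometrika* 31, 1-10.

Singer, A. and M. Cucuringu (2010) "Uniqueness of Low-Rank Matrix Completion by Rigidity Theory," *SIAM Journal on Matrix Analysis and Applications* 31, 1621-1641.

Stock, J.H. and M.W. Watson (2002) "Forecasting Using Principal Components from a Large Number of Predictors," *Journal of the American Statistical Association* 97, 1167-1179.

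Su, L. and X. Wang (2017) "On Time-Varying Factor Models: Estimation and Testing," *Journal of Econometrics* 198, 84-101.
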